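# Surrogate Losses without Convexity: An Exact Threshold for Hidden Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate methods solve a variational inequality (VI) over the predictions of a model through a sequence of least-squares problems. Their guarantees require the set of predictions to be convex, which generally fails for networks that do not interpolate. We determine when convexity can be dropped. To every model we attach a convexity defect $c\in[0,1]$. If the operator's forward step contracts by a factor $\gamma<1/\sqrt{1+c}$, a new surrogate method converges globally at a dimension-free linear rate. If $\gamma>1/\sqrt{1+c}$, there are games between $m$ players using that model on which every algorithm needs $e^{\Omega(m)}$ evaluations. We also determine how much overparameterization removes the obstruction. For any model, averages of $k>\kappa-1$ copies solve strongly monotone problems of condition number $\kappa$, while $k\le\kappa-3$ can require exponentially many evaluations. With $k\ge2\kappa$, our method needs $O(\kappa\log(1/\epsilon))$ evaluations, as in the convex case. The guarantees allow inexact regression, noisy evaluations, and solutions that the model only approximates.

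## 1 Introduction

Min-max training, value estimation and performative prediction ask for the zero of an operator instead of the minimum of a loss. Such problems are intractable in general (Daskalakis et al., 2021). In machine learning, however, the operator is often strongly monotone as a function of the model's predictions. The task is then to

$$
\text{find }\hat x\in\mathcal Z=\operatorname{cl}\{g(\theta):\theta\in\mathbb R^d\}\subseteq\mathbb R^n\ \text{ close to the point }z_*\text{ with }F(z_*)=0. \tag{1}
$$

To evaluate $F$ one has to deploy a model, for instance by playing it against an opponent. We write $\mathcal Q\supseteq\mathcal Z$ for the predictions that can be deployed. The basic case is $\mathcal Q=\mathcal Z$. A larger $\mathcal Q$ describes a wider network or an ensemble.

D'Orazio et al. (2025) reduce such problems to regression. They fit the model to the target $z_t-\eta F(z_t)$ with any optimizer that makes enough progress, and prove linear convergence. Their method imitates a projected gradient step, so it needs $\mathcal Z$ to be convex. This covers linear models and models that interpolate every data set, and they leave the non-convex case open. In that case their method can fail for every step size, even when each regression is solved exactly (Section 3.3).

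We show that a single geometric constant decides which problems a non-convex model can solve. Our method, Algorithm 1, replaces the projection by a mixture of models. Each member of the mixture is trained on an ordinary least-squares surrogate. Here $\operatorname{Fit}_{\mathcal S}(v;x)$ denotes approximate regression onto $\mathcal S$ with target $v$, started from $x$, and $\hat F$ is a possibly noisy evaluation of $F$.

> **Algorithm 1: Mixture surrogates**
>
> **Input:** $x_0\in\mathcal Z$, step size $\eta$, weight $\lambda\in(0,1)$, integers $M,N,T$.
>
> Set $w_1=x_0$ and $G_0=\hat F(x_0)$. For $t=1,\dots,T$:
>
> 1. Set $a_t=w_t-\eta G_{t-1}$ and $b_1=w_t$.
> 2. For $j=1,\dots,N$, set
> $$v_j=b_j+\frac{a_t-b_j}{\lambda},\qquad x^j=\operatorname{Fit}_{\mathcal Z}(v_j;x_{t-1}),\qquad b_{j+1}=b_j+\frac{x^j-b_j}{M+j}.$$
> 3. Let $p_t$ be uniform on the list $x^1,\dots,x^N$, with mean $y_t$. Set $\bar b_t=\frac1N\sum_{j\le N}b_j$ and draw $x_t\sim p_t$.
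> 4. Deploy one point $z_t$, using one of two rules.
>    - **Distillation:** $z_t=\operatorname{Fit}_{\mathcal Q}(y_t;x_t)$ and $G_t=\hat F(z_t)-(1-\gamma^2)(z_t-y_t)$.
>    - **Ensemble:** $z_t$ is the average of $k$ independent draws from $p_t$, and $G_t=\hat F(z_t)$.
> 5. Set $w_{t+1}=\bar b_t-\frac{\eta}{1-\lambda}(G_t-G_{t-1})$.
>
> **Return** the single model $\hat x=\operatorname{Fit}_{\mathcal Z}(w_{T+1};x_T)$.

Our contributions are the following.

- **An exact threshold for every model.** Let $F=\mathrm{Id}-\Psi$ with $\Psi$ a $\gamma$-contraction, and let $c$ be the convexity defect of $(\mathcal Z,\mathcal Q)$. Algorithm 1 converges linearly if $\gamma^2(1+c)<1$ (Theorem 3.3). If $\gamma^2(1+c)>1$, games with many players using this model are exponentially hard (Theorem 4.2).
- **The size of ensemble needed to replace convexity.** For any model, $k>\kappa-1$ copies suffice at every accuracy (Theorem 3.5). This is sharp up to an additive two (Theorem 4.3).
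- **Rotations require no extra capacity.** The sufficient ensemble size depends only on the symmetric part of the operator. A regularized bilinear game can be solved by deploying single models, however strong the coupling.
- **Robustness.** Any optimizer that satisfies the descent condition of D'Orazio et al. with some fixed factor below one can be used. Noise and approximation error contribute additive terms.

## 2 Background and Related Work

**Notation.** Norms are Euclidean, $\operatorname{dist}(v,\mathcal S)=\inf_{x\in\mathcal S}\|x-v\|$, and $(s)_+=\max\{s,0\}$. The sets $\mathcal Z\subseteq\mathcal Q\subseteq\mathbb R^n$ are nonempty and closed, and otherwise arbitrary. A *mixture* $p$ is a finitely supported distribution on $\mathcal Z$. Its mean $y_p$ and variance $V_p$ satisfy

$$
\mathbb E_{x\sim p}\|x-u\|^2=\|y_p-u\|^2+V_p\qquad\text{for all }u. \tag{2}
$$

We write $V_t=V_{p_t}$, and $\mathcal E_k$ for the set of averages of $k$ elements of $\mathcal Z$, with repetition allowed. The approximation error is $\delta=\operatorname{dist}(z_*,\mathcal Z)$. Conditionally on everything that precedes an evaluation, the noise $\hat F(z)-F(z)$ has mean zero and second moment at most $\sigma^2$.

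**Surrogate losses.** Regression in prediction space was used for scalar minimization by Johnson & Zhang (2020), Vaswani et al. (2021) and Lavington et al. (2023). We adopt the optimizer model of D'Orazio et al. (2025).

**Definition 2.1** ($\alpha$-descent). For $x^\circ\in\mathcal S$, the call $\operatorname{Fit}_{\mathcal S}(v;x^\circ)$ returns any $x\in\mathcal S$ such that

$$
\|x-v\|^2-\operatorname{dist}(v,\mathcal S)^2\le\alpha^2\big(\|x^\circ-v\|^2-\operatorname{dist}(v,\mathcal S)^2\big).
$$

An optimizer with factor $\alpha_0\in(0,1)$ attains factor $\alpha$ after $\lceil\log\alpha/\log\alpha_0\rceil$ runs on the same loss. These runs use no evaluations of $F$.

D'Orazio et al. assume that $\mathcal Z$ is convex and that the VI has a solution in its relative interior. After projecting $F$ onto the directions of the affine hull of $\mathcal Z$, this is problem (1) with $\delta=0$. For a $\mu$-strongly monotone and $L$-Lipschitz operator they need $O(\kappa^2\log(1/\epsilon))$ evaluations, where $\kappa=L/\mu$. D'Orazio et al. (2026) sharpen the analysis for linear models. The preconditioned method of Sakos et al. (2023) also assumes a convex set of predictions.

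**Measuring non-convexity.** Our threshold depends on how well a deployable model can imitate the mean of a mixture.

**Definition 2.2** (Convexity defect). With the convention $\sup\emptyset=0$, let

$$
c(\mathcal Z,\mathcal Q)=\sup\Big\{\frac{\operatorname{dist}(y_p,\mathcal Q)^2}{V_p}:\ p\text{ a mixture with }V_p>0\Big\}.
$$

Some member of $p$ lies within $\sqrt{V_p}$ of $y_p$, so $c\le1$. The defect vanishes exactly when $\mathcal Q$ contains the convex hull of $\mathcal Z$. Squared distances and variances add over blocks, so for Cartesian powers

$$
c(\mathcal Z^m,\mathcal Q^m)=c(\mathcal Z,\mathcal Q). \tag{3}
$$

The defect is a variance-based relative of paraconvexity (Michael, 1959). Cassels (1975) also measures non-convexity through the variance of mixtures.

**Projection onto non-convex sets.** For minimization, projected gradient descent converges under near-isometry conditions (Blumensath, 2011; Shah & Hegde, 2018) or local concavity conditions (Barber & Ha, 2018). For sparse and low-rank models, Jain et al. (2014) handle any $\kappa$ by enlarging the model by a factor $O(\kappa^2)$. Liu & Barber (2020) reduce this factor to $O(\kappa)$; see also Axiotis & Sviridenko (2022).

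The work of Liu & Barber is the closest to ours. Their relative concavity characterizes when iterative thresholding with a given thresholding map succeeds at minimization. Our characterization concerns arbitrary sets, operators that need not be gradients, and all algorithms.

**Mixtures of models.** Averages of networks underlie greedy approximation (Barron, 1993) and the limited-capacity minimax theorem of Gidel et al. (2021). Frank–Wolfe methods for VIs (Hough, 2026) evaluate the operator at combinations of a growing number of points. Farina & Perdomo (2026) obtain performative stability by randomizing over models. In our method the size of the deployed ensemble is fixed, and the output is one model.

Several ingredients are classical. The outer loop combines the correction step of Tseng (2000) with the reuse of past evaluations from Popov (1980). The ensemble rule is Maurey's sampling argument (Pisier, 1981). The inner loss has the form used in negative correlation learning (Liu & Yao, 1999). As a function of the mean, the least variance of a mixture is essentially the proximal hull of the indicator of $\mathcal Z$ (Rockafellar & Wets, 1998).

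## 3 Convergence Analysis without Convexity

We first give a substitute for convex projection and then apply it to the two deployment rules. Proofs are in Appendix A.

### 3.1 A projection inequality for mixtures

The projection $y$ of a point $a$ onto a convex set satisfies $\|u-y\|^2+\|y-a\|^2\le\|u-a\|^2$ for all $u$ in the set. The inner loop recovers this inequality on any set, up to a factor $1-\lambda$ and a remainder. It also gains a term proportional to the variance.

**Lemma 3.1.** *Fix an outer iteration and drop the index $t$. Let $\bar\Delta$ be the average of the errors $\Delta_j=\|x^j-v_j\|^2-\operatorname{dist}(v_j,\mathcal Z)^2$, and put*

$$
r=\frac VM+\frac{M+1}{M+N}\|y-w\|^2+\lambda\bar\Delta .
$$

*Then $(1-\lambda)\|y-\bar b\|^2\le r$, and for every $u\in\mathcal Z$,*

$$
(1-\lambda)\|u-\bar b\|^2+\|y-a\|^2+\lambda V\le\|u-a\|^2+r. \tag{4}
$$

Strong monotonicity compensates for the factor $1-\lambda$ if $\lambda$ is small enough. The term $\lambda V$ compensates for deploying $z$ in place of $y$ if $\lambda$ is large enough. The method converges when both requirements can be met, and $\tau$ below is the margin between them.

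**Proposition 3.2.** *Let $0<\mu\le L\le H\le L^2/\mu$, $\kappa=L/\mu$ and $\tau\in(0,1]$. Let $F$ be $L$-Lipschitz on $\mathbb R^n$ with $F(z_*)=0$. Run Algorithm 1 with*

$$
0<\eta\le\frac{\tau}{5000H},\quad q=\tau\eta\mu,\quad\lambda=(2-\tau)\eta\mu,\quad M=\Big\lceil\frac{200}q\Big\rceil,\quad N=200M,\quad\alpha\le\frac q{400}. \tag{5}
$$

*Let $\bar G_t$ denote $G_t$ without its evaluation noise. Suppose that for all $t\ge1$,*

$$
\mathbb E\langle\bar G_t,y_t-z_*\rangle\ge\mu\,\mathbb E\|y_t-z_*\|^2-(1-\tau)\mu\,\mathbb EV_t, \tag{6}
$$

$$
\mathbb E\|\bar G_t-F(y_t)\|^2\le4\mu H\,\mathbb EV_t. \tag{7}
$$

*Then*

$$
\mathbb E\|\hat x-z_*\|^2\le24\Big(1-\frac q{10}\Big)^T\|x_0-z_*\|^2+\frac{2300\,\kappa^2\delta^2}{\tau^2}+\frac{3300\,\eta\sigma^2}{\tau\mu}. \tag{8}
$$

Each iteration uses one evaluation and $O(1/q)$ regressions. Since the sampled indices can be drawn in advance, only $O(k)$ models and $O(1)$ vectors of predictions have to be stored. For large $T$, the step size $\eta=20\log T/(\tau\mu T)$ makes the noise term $O(\sigma^2\log T/(\tau^2\mu^2T))$.

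When $\delta=\sigma=0$, we say that the method *reaches accuracy $\epsilon$* if $\mathbb E\|\hat x-z_*\|^2\le\epsilon\|x_0-z_*\|^2$. The complexities below use the largest step size in (5) and $\epsilon\le1/2$.

### 3.2 Convergence below the threshold

An operator is strongly monotone and Lipschitz exactly when a positive multiple of it has the form $\mathrm{Id}-\Psi$ with $\Psi$ a contraction. We state the exact threshold in terms of the contraction factor.

**Theorem 3.3.** *Let $c=c(\mathcal Z,\mathcal Q)$ and $F=\mathrm{Id}-\Psi$, where $\Psi$ is $\gamma$-Lipschitz and $\gamma^2(1+c)<1$. With the distillation rule and parameters (5), bound (8) holds for*

$$
\mu=\frac{1-\gamma^2}2,\qquad L=H=2,\qquad\tau=\frac{1-\gamma^2(1+c)}{2(1-\gamma^2)}.
$$

*In particular, if $\delta=\sigma=0$, accuracy $\epsilon$ is reached with $O\big(\tau^{-2}(1-\gamma)^{-1}\log(1/\epsilon)\big)$ evaluations, all in $\mathcal Q$.*

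Since $c\le1$, every contraction factor below $1/\sqrt2$ can be handled by every model, with $\mathcal Q=\mathcal Z$. By (3), the guarantee does not change when $m$ players each use the model.

### 3.3 Ensembles

For the ensemble rule, $F$ needs to be regular only on the deployed points and at the solution.

**Assumption 3.4.** We have $F(z_*)=0$, and there are constants $0<\mu\le\Lambda\le L$ such that for all $z,z'\in\mathcal E_k\cup\{z_*\}$,

$$
\begin{gathered}
\langle F(z),z-z_*\rangle\ge\mu\|z-z_*\|^2,\qquad\langle F(z)-F(z'),z-z'\rangle\le\Lambda\|z-z'\|^2,\\
\|F(z)-F(z')\|\le L\|z-z'\|.
\end{gathered}
$$

Every $\mu$-strongly monotone, $L$-Lipschitz operator on $\mathbb R^n$ satisfies this with $\Lambda=L$. The ratio $\chi=\Lambda/\mu$ can be much smaller than $\kappa=L/\mu$. In a convex-concave game, $\Lambda$ is the smoothness of each player's loss in that player's own variable, and it does not involve the coupling.

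**Theorem 3.5.** *Let $\mathcal Z$ be arbitrary and let Assumption 3.4 hold with $k>\chi-1$. With the ensemble rule and parameters (5), bound (8) holds for*

$$
\tau=1-\frac{\chi-1}k,\qquad H=\max\Big\{L,\frac{L^2}{k\mu}\Big\}.
$$

*If $\delta=\sigma=0$, accuracy $\epsilon$ is reached with $O\big(\tau^{-2}(\kappa+\kappa^2/k)\log(1/\epsilon)\big)$ evaluations, all in $\mathcal E_k$. For $k\ge2\kappa$, the method uses $O(\kappa\log(1/\epsilon))$ evaluations and $O(\kappa^2\log(1/\epsilon))$ regressions.*

The order $\kappa\log(1/\epsilon)$ matches the lower bound for deterministic methods on $\mathcal Z=\mathbb R^n$ (Zhang et al., 2022).

**Failure of the single surrogate.** Consider the game $\frac12x^2+xy-\frac12y^2$, which D'Orazio et al. (2025) also use as an example. Let $\mathcal Z$ be the unit circle together with the solution $z_*=0$. For $z$ on the circle,

$$
\|z-\eta F(z)\|^2=(1-\eta)^2+\eta^2\ge\tfrac12 .
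$$

The target therefore has norm greater than $1/2$, and its nearest point in $\mathcal Z$ is again on the circle. Exact minimization of their surrogate never leaves the circle, whatever step sizes are used. Here $\chi=1$, so Theorem 3.5 applies with $k=1$.

## 4 Lower Bounds for All Algorithms

An algorithm may now be randomized and use unlimited computation. It knows $\mathcal Z$ and $\mathcal Q$, receives exact values of $F$ at adaptively chosen points of $\mathcal Q$, and may output any vector. A fixed finite model can be searched exhaustively, so hardness concerns a sequence of models of growing size. Proofs are in Appendix B.

**Definition 4.1.** A class of operators is *exponentially hard* on a sequence of pairs $(\mathcal Z^{(m)},\mathcal Q^{(m)})$ if there is $\nu>0$ such that the following holds for all large $m$ and some $x_0\in\mathcal Z^{(m)}$. For every algorithm making at most $e^{\nu m}$ evaluations, the class contains an operator with $z_*\in\mathcal Z^{(m)}$ for which

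$$
\Pr\big(\|\hat x-z_*\|^2>\tfrac13\|x_0-z_*\|^2\big)\ge1-e^{-\nu m}.
$$

**Theorem 4.2.** *Let $(\mathcal Z,\mathcal Q)$ be any pair, with defect $c$. Let $\gamma\in(0,1)$ satisfy $\gamma^2(1+c)>1$. The operators $\mathrm{Id}-\Psi$, with $\Psi$ a $\gamma$-contraction of $(\mathbb R^n)^m$, are exponentially hard on $(\mathcal Z^m,\mathcal Q^m)$. This remains true when $\Psi$ is the best-response map of an $m$-player game with losses $\frac12\|z_i-\Psi_i(z_{-i})\|^2$.*

Together, Theorems 3.3 and 4.2 show that the critical contraction factor of every model is

$$
\gamma_*(\mathcal Z,\mathcal Q)=\frac1{\sqrt{1+c(\mathcal Z,\mathcal Q)}}.
$$

For $\mathcal Q=\mathcal Z$ we have $\gamma_*=1$ if and only if $\mathcal Z$ is convex. Convexity is thus necessary for a guarantee that covers all condition numbers and all numbers of players without enlarging the model.

We next give lower bounds in terms of $\kappa$.

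**Theorem 4.3.** *Operators that are $1$-strongly monotone and $\kappa$-Lipschitz on the whole space are exponentially hard in each of the following settings.*

1. *Any model: the pairs are $(\mathcal Z^m,\mathcal Q^m)$, the defect $c$ is positive, and $\kappa\ge3+1/c$.*
2. *Ensembles: $\kappa\ge k+3$, the model is $\{e_1,\dots,e_n\}^m$ for a large enough $n$ depending only on $k$, and the deployable set is its $\mathcal E_k$.*
3. *Networks: $\kappa\ge4k+1$, and predictions are the outputs of $x\mapsto W_2\operatorname{ReLU}(W_1x)\in\mathbb R^{2km}$ on the standard basis of $\mathbb R^{2km}$. The model has width $m$, and deployable networks have width $km$.*

An average of $k$ networks of width $m$ has width $km$. By Theorem 3.5 and part 3, widening a two-layer network by a factor $\Theta(\kappa)$ is sufficient, and in the worst case necessary.

**Remark 4.4.** Under Assumption 3.4 alone, the condition $k>\chi-1$ is exactly sharp. Take $\mathcal Z=\{e_1,\dots,e_n\}$, $z_*=e_i$ and $F(z)=(k+1)(z-z_ie_i)$. On $\mathcal E_k$, Cauchy–Schwarz gives $(1-z_i)^2\le k\|z-z_ie_i\|^2$. Hence the assumption holds with $\mu=1$ and $\Lambda=L=k+1$. An ensemble that does not contain $e_i$ receives the answer $(k+1)z$, which does not depend on $i$. Identifying a uniformly random $i$ therefore takes $\Omega(n/k)$ evaluations, and no dimension-free rate is possible.

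## 5 Conclusion

The convexity defect determines which hidden strongly monotone problems a model can solve at a dimension-free linear rate. Below the threshold, least-squares regression suffices. Above it, every algorithm can be forced to make exponentially many evaluations. Deploying averages of about $\kappa$ models restores linear convergence for every architecture.

Our upper bounds inherit the $\alpha$-descent assumption, which concerns global progress on a regression loss. We do not show that gradient descent satisfies it for a given network. The boundary case $\gamma=\gamma_*$ remains open. In terms of $\kappa$, we locate the threshold of an individual model only between $\sqrt{1+1/c}$ and $3+1/c$. The lower value follows by applying Theorem 3.3 to $\mu F/L^2$, for which $\gamma^2=1-\kappa^{-2}$. The numerical constants are not optimized, and the method has not been tested experimentally.

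## References

- K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *ICML*, 2022.
- R. F. Barber and W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. *Information and Inference*, 2018.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.
- J. W. S. Cassels. Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- C. Daskalakis, S. Skoulakis and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas and G. Gidel. Solving hidden monotone variational inequalities with surrogate losses. *ICLR*, 2025. arXiv:2411.05228.
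- R. D'Orazio et al. Surrogate loss gradient descent in variational inequalities with linear approximation. arXiv:2612.06909, 2026.
- G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
- G. Gidel, D. Balduzzi, W. Czarnecki, M. Garnelo and Y. Bachrach. A limited-capacity minimax theorem for non-convex games. *AISTATS*, 2021.
- M. Hough. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.
- P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- R. Johnson and T. Zhang. Guided learning of nonconvex models through successive functional gradient optimization. *ICML*, 2020.
- J. W. Lavington, S. Vaswani, R. Babanezhad, M. Schmidt and N. Le Roux. Target-based surrogates for stochastic optimization. *ICML*, 2023.
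- H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020.
- Y. Liu and X. Yao. Ensemble learning via negative correlation. *Neural Networks*, 1999.
- E. Michael. Paraconvex sets. *Math. Scand.*, 1959.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023.
- V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. *ICASSP*, 2018.
- P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
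- S. Vaswani et al. A general class of surrogate functions for stable and efficient reinforcement learning. arXiv:2108.05828, 2021.
- J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.1

Since $\lambda v_j=a-(1-\lambda)b_j$, the two functions of $x$

$$
\lambda\|x-v_j\|^2\qquad\text{and}\qquad\|x-a\|^2-(1-\lambda)\|x-b_j\|^2
$$

differ by a constant. For $u\in\mathcal Z$ we therefore have

$$
\|x^j-a\|^2-(1-\lambda)\|x^j-b_j\|^2\le\|u-a\|^2-(1-\lambda)\|u-b_j\|^2+\lambda\Delta_j.
$$

Average over $j$. Using (2) on the left and Jensen's inequality on the right gives

$$
\|y-a\|^2+V-\frac{1-\lambda}N\sum_j\|x^j-b_j\|^2\le\|u-a\|^2-(1-\lambda)\|u-\bar b\|^2+\lambda\bar\Delta. \tag{9}
$$

To bound the sum, let $W_j=\min_b\{M\|w-b\|^2+\sum_{i\le j}\|x^i-b\|^2\}$. The minimizer is $b_{j+1}$, and $W_0=0$. Completing squares gives

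$$
W_j-W_{j-1}=\frac{M+j-1}{M+j}\|x^j-b_j\|^2,\qquad W_N=NV+\frac{MN}{M+N}\|y-w\|^2.
$$

Hence

$$
\frac1N\sum_j\|x^j-b_j\|^2\le\frac{M+1}{MN}W_N=V+\frac VM+\frac{M+1}{M+N}\|y-w\|^2.
$$

Substituting in (9) proves (4). Finally, average (4) over $u\sim p$ and apply (2). The terms in $V$ and $\|y-a\|^2$ cancel, leaving $(1-\lambda)\|y-\bar b\|^2\le r$. ∎

### A.2 Proof of Proposition 3.2

Let $u\in\mathcal Z$ satisfy $\|u-z_*\|=\delta$. Put $h=\eta\mu$, so that $q=\tau h$ and $\lambda=2h-q$. From (5),

$$
q\le\lambda\le\tfrac1{2500},\qquad h\le\eta L\le\tfrac{\tau}{5000},\qquad\eta^2\mu H\le\tfrac q{5000}.
$$

Set $y_0=x_0$ and $V_0=0$, so that (7) also holds at $t=0$. Define

$$
\begin{gathered}
R_t=\mathbb E\|w_t-u\|^2,\qquad D_t=\mathbb E\|y_t-u\|^2,\qquad P_t=\mathbb E\|y_t-z_*\|^2,\qquad\bar V_t=\mathbb EV_t,\\
A_t=\mathbb E\|y_t-w_t\|^2,\qquad B_t=\mathbb E\|y_t-w_{t+1}\|^2,\qquad\Gamma_t=\eta^2\,\mathbb E\|G_t-G_{t-1}\|^2.
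\end{gathered}
$$

Let $r_t$ be the expectation of the remainder in Lemma 3.1. A call to Fit never increases its loss, so all these quantities are finite by induction. We will twice use

$$
\|v+v'\|^2\ge(1-\tau/8)\|v\|^2-(8/\tau)\|v'\|^2. \tag{10}
$$

**Step 1: one iteration.** The definition of $w_{t+1}$ gives the identity

$$
\begin{aligned}
(1-\lambda)\big(\|u-w_{t+1}\|^2-\|u-\bar b_t\|^2\big)
={}&(1-\lambda)\big(\|y_t-w_{t+1}\|^2-\|y_t-\bar b_t\|^2\big)\\
&+2\eta\langle G_t-G_{t-1},u-y_t\rangle.
\end{aligned}
$$

The definition of $a_t$ gives

$$
\|u-a_t\|^2-\|y_t-a_t\|^2=\|u-w_t\|^2-\|y_t-w_t\|^2+2\eta\langle G_{t-1},u-y_t\rangle.
$$

Combine both with (4) and take expectations. The noise in $G_t$ is centered given $y_t$, so

$$
(1-\lambda)R_{t+1}\le R_t-A_t+B_t-2\eta\,\mathbb E\langle\bar G_t,y_t-u\rangle-\lambda\bar V_t+r_t. \tag{11}
$$

**Step 2: monotonicity.** By (7), the bound $\|F(y_t)\|\le L\|y_t-z_*\|$ and Young's inequality,

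$$
|\mathbb E\langle\bar G_t,z_*-u\rangle|\le\delta\Big(L\sqrt{P_t}+2\sqrt{\mu H\bar V_t}\Big)\le\frac{\tau\mu}8(P_t+\bar V_t)+\frac{10\mu\kappa^2\delta^2}\tau.
$$

The last step uses $H\le\mu\kappa^2$. By (10), $P_t\ge(1-\tau/8)D_t-8\delta^2/\tau$. Together with (6), these bounds give

$$
\mathbb E\langle\bar G_t,y_t-u\rangle\ge\mu\Big(1-\frac\tau4\Big)D_t-\mu\Big(1-\frac{7\tau}8\Big)\bar V_t-\frac{18\mu\kappa^2\delta^2}\tau.
$$

Again by (10), $D_t\ge(1-\tau/8)R_{t+1}-8B_t/\tau$. Since $16h\le\tau$, it follows that

$$
(2h-q/2)D_t\ge(2h-3q/4)R_{t+1}-B_t .
$$

Substituting in (11) and using $\lambda=2h-q$, we obtain

$$
\Big(1+\frac q4\Big)R_{t+1}+\frac{3q}4\bar V_t\le R_t-A_t+2B_t+r_t+\frac{36h\kappa^2\delta^2}\tau. \tag{12}
$$

**Step 3: the error terms.** Put

$$
S_t=A_t+B_{t-1}+q(\bar V_t+\bar V_{t-1}+R_t).
$$

The first claim of Lemma 3.1 gives

$$
B_t\le\frac{2r_t}{1-\lambda}+\frac{2\Gamma_t}{(1-\lambda)^2}\le3r_t+3\Gamma_t. \tag{13}
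$$

Next, $\mathbb E\|y_t-y_{t-1}\|^2\le2A_t+2B_{t-1}$ and $\mathbb E\|G_t-F(y_t)\|^2\le4\mu H\bar V_t+\sigma^2$. Splitting $G_t-G_{t-1}$ into three terms at $F(y_t)$ and $F(y_{t-1})$ yields

$$
\Gamma_t\le6\eta^2L^2(A_t+B_{t-1})+12\eta^2\mu H(\bar V_t+\bar V_{t-1})+6\eta^2\sigma^2\le\frac{S_t}{400}+6\eta^2\sigma^2. \tag{14}
$$

For the regression errors, Definition 2.1 gives $\Delta_j\le\alpha^2\|v_j-x_{t-1}\|^2$, and

$$
\lambda(v_j-x_{t-1})=\lambda(w_t-x_{t-1})+(1-\lambda)(w_t-b_j)-\eta G_{t-1}.
$$

We bound the three terms separately.

- Since $x_{t-1}\sim p_{t-1}$, we have $\mathbb E\|w_t-x_{t-1}\|^2\le2B_{t-1}+2\bar V_{t-1}$. At $t=1$ both sides vanish.
- The point $b_j$ is the average of $w_t$, with weight $M$, and $x^1,\dots,x^{j-1}$. By Jensen's inequality and (2), $\mathbb E\|w_t-b_j\|^2\le\frac NM(A_t+\bar V_t)=200(A_t+\bar V_t)$.
- Since $P_{t-1}\le3(B_{t-1}+R_t+\delta^2)$,
$$\eta^2\mathbb E\|G_{t-1}\|^2\le\eta^2\big(2L^2P_{t-1}+8\mu H\bar V_{t-1}+\sigma^2\big)\le B_{t-1}+R_t+\delta^2+\bar V_{t-1}+\eta^2\sigma^2.$$

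Consequently,

$$
\lambda\,\mathbb E\bar\Delta\le\frac{600\alpha^2}\lambda\big(A_t+B_{t-1}+\bar V_t+\bar V_{t-1}+R_t+\delta^2+\eta^2\sigma^2\big)\le\frac{S_t+q\delta^2+\eta^2\sigma^2}{200},
$$

because $600\alpha^2/\lambda\le q/200$. Also $1/M\le q/200$ and $(M+1)/(M+N)\le1/200$. Therefore

$$
r_t\le\frac{S_t}{100}+\frac{q\delta^2+\eta^2\sigma^2}{200}. \tag{15}
$$

**Step 4: contraction.** Add $B_t$ to both sides of (12). By (13)–(15),

$$
3B_t+r_t\le10r_t+9\Gamma_t\le\frac{S_t}8+\frac{q\delta^2}{20}+55\eta^2\sigma^2.
$$

With $C=37h\kappa^2\delta^2/\tau+55\eta^2\sigma^2$, this gives

$$
\Big(1+\frac q4\Big)R_{t+1}+B_t+\frac{5q}8\bar V_t\le\Big(1+\frac q8\Big)R_t+\frac{B_{t-1}+q\bar V_{t-1}}8+C.
$$

Let $\Phi_t=R_t+\frac12(B_{t-1}+q\bar V_{t-1})$. Then $(1+q/4)\Phi_{t+1}\le(1+q/8)\Phi_t+C$, which implies $\Phi_{t+1}\le(1-q/10)\Phi_t+C$. Since $\delta\le\|x_0-z_*\|$, we have $\Phi_1=\|x_0-u\|^2\le4\|x_0-z_*\|^2$. Thus

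$$
\Phi_{T+1}\le4\Big(1-\frac q{10}\Big)^T\|x_0-z_*\|^2+\frac{370\kappa^2\delta^2}{\tau^2}+\frac{550\eta\sigma^2}{\tau\mu}.
$$

The last regression satisfies

$$
\mathbb E\|\hat x-w_{T+1}\|^2\le R_{T+1}+2\alpha^2(B_T+\bar V_T)\le\Phi_{T+1}.
$$

Passing from $\hat x$ to $z_*$ through $w_{T+1}$ and $u$ gives $\mathbb E\|\hat x-z_*\|^2\le6\Phi_{T+1}+3\delta^2$, which proves (8). ∎

### A.3 Proof of Theorem 3.3

The operator $F$ is $2$-Lipschitz, so it remains to verify (6) and (7). Drop the index $t$ and put $d=z-y$. The distillation starts from a draw of $p$, so Definitions 2.1 and 2.2 give $\mathbb E\|d\|^2\le(c+\alpha^2)\mathbb EV$. We have $\gamma^2c=(1-2\tau)(1-\gamma^2)$ and $\alpha^2\le q\le\tau(1-\gamma^2)$. Hence

$$
\gamma^2\,\mathbb E\|d\|^2\le2(1-\tau)\mu\,\mathbb EV. \tag{16}
$$

Let $f=y-z_*$ and $\psi=\Psi(z)-z_*$. Then $\bar G=f+\gamma^2d-\psi$ and $\|\psi\|\le\gamma\|f+d\|$. Using $2\langle\psi,f\rangle\le\|f\|^2+\|\psi\|^2$, we get

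$$
2\langle\bar G,f\rangle\ge\|f\|^2+2\gamma^2\langle d,f\rangle-\gamma^2\|f+d\|^2=(1-\gamma^2)\|f\|^2-\gamma^2\|d\|^2.
$$

With (16), this proves (6). Moreover, $\bar G-F(y)=\gamma^2d-(\Psi(z)-\Psi(y))$ has norm at most $2\gamma\|d\|$. By (16), its second moment is at most $8\mu\,\mathbb EV=4\mu H\,\mathbb EV$, which is (7). The largest step size gives $q=\tau^2\mu/10^4$, and the complexity follows. ∎

### A.4 Proof of Theorem 3.5

By Kirszbraun's theorem, the restriction of $F$ to $\mathcal E_k\cup\{z_*\}$ has an $L$-Lipschitz extension to $\mathbb R^n$. We use this extension in Proposition 3.2. Doing so does not affect the algorithm.

Condition on everything up to the construction of $p_t$, and drop the index $t$. Then $\mathbb Ez=y$ and $\mathbb E\|z-y\|^2=V/k$. If $z'$ is an independent copy of $z$,

$$
\mathbb E\langle F(z),z-y\rangle=\tfrac12\mathbb E\langle F(z)-F(z'),z-z'\rangle\le\Lambda V/k.
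$$

On the other hand, $\mathbb E\langle F(z),z-z_*\rangle\ge\mu(\|y-z_*\|^2+V/k)$. Subtracting gives

$$
\mathbb E\langle F(z),y-z_*\rangle\ge\mu\|y-z_*\|^2-\frac{\chi-1}k\mu V,
$$

which is (6). Condition (7) follows from $\mathbb E\|F(z)-F(y)\|^2\le L^2V/k\le\mu HV$.

The largest step size gives $1/q=5000\,\tau^{-2}\max\{\kappa,\kappa^2/k\}$. If $k\ge2\kappa$, then $\tau\ge1/2$, so $1/q$ and $N$ are both $O(\kappa)$. ∎

## B Proofs of the Lower Bounds

### B.1 Hiding the solution

All our instances have a random solution $z_*=y+\xi$ in the model, where $y$ is fixed and $\xi=\xi_1+\dots+\xi_m$. The $\xi_i$ are independent, centered and finitely supported, and they lie in mutually orthogonal subspaces. They satisfy $\mathbb E\|\xi_i\|^2=V>0$ and $\|\xi_i\|\le K$, with $V$ and $K$ independent of $m$.

Put $s^2=mV$ and fix $\zeta\in(0,1/100]$. We call $\xi$ *typical for* a vector $d$ if

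$$
\big|\|\xi\|^2-s^2\big|\le\zeta s^2\qquad\text{and}\qquad|\langle d,\xi\rangle|\le\zeta s\|d\|.
$$

**Lemma B.1.** *For fixed $d$, the vector $\xi$ is typical except with probability at most $4\exp(-\zeta^2V^2m/(2K^4))$. When it is typical,*

$$
(1-2\zeta)(\|d\|^2+s^2)\le\|d-\xi\|^2\le(1+2\zeta)(\|d\|^2+s^2). \tag{17}
$$

*Proof.* The sum $\|\xi\|^2=\sum_i\|\xi_i\|^2$ has independent terms in $[0,K^2]$. The sum $\langle d,\xi\rangle$ has independent centered terms bounded by $K\|d_i\|$, where $d_i$ is the projection of $d$ onto the $i$th subspace. Hoeffding's inequality bounds the two failure probabilities by $2e^{-2\zeta^2V^2m/K^4}$ and $2e^{-\zeta^2Vm/(2K^2)}$. Since $V\le K^2$, the first claim follows. For (17), expand the square and use $2s\|d\|\le s^2+\|d\|^2$. ∎

**Lemma B.2.** *For each $\xi$, let $F_\xi$ be an operator with zero $y+\xi$, and let $F_0$ be a fixed reference operator. Suppose that $\Pr(F_\xi(z)\ne F_0(z))\le e^{-\nu'm}$ for some constant $\nu'>0$, all large $m$ and every deployable $z$. Then the operators $F_\xi$ are exponentially hard.*

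*Proof.* Let $x_0$ be a possible value of $z_*$ closest to $y$, so that $\|x_0-y\|\le s$. Fix the algorithm's random seed and run it on $F_0$. This determines at most $T$ queries and an output $\hat x$, none of which depends on $\xi$.

Except with probability $Te^{-\nu'm}+e^{-\Omega(m)}$, the operator $F_\xi$ agrees with $F_0$ at all these queries, and $\xi$ is typical for both $\hat x-y$ and $x_0-y$. On this event the run on $F_\xi$ is identical, and (17) gives

$$
\|\hat x-z_*\|^2\ge0.98\,s^2,\qquad\|x_0-z_*\|^2\le2.04\,s^2.
$$

For small enough $\nu>0$, large $m$ and $T\le e^{\nu m}$, the exceptional probability is at most $e^{-\nu m}$. Average over the seed, and then fix a value of $\xi$ for which the failure probability of the algorithm is at least its mean. ∎

### B.2 Proof of Theorem 4.2

Choose a mixture $p$ with variance $V>0$ and $\operatorname{dist}(y_p,\mathcal Q)^2=c_0V$, where $\gamma^2(1+c_0)>1$. Choose $\zeta$ so that

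$$
\gamma^2(1-2\zeta)(1+c_0)>1+\zeta .
$$

Draw the $m$ blocks of $z_*$ independently from $p$. Set $y=(y_p,\dots,y_p)$ and $\xi=z_*-y$. The subscript $-i$ denotes all blocks except the $i$th. Define

$$
\Psi_i(z)=y_p+\xi_i\Big(1-\frac{\gamma\|(z-z_*)_{-i}\|}{\|\xi\|}\Big)_+,
$$

with $\Psi\equiv y$ if $\xi=0$. Then $\Psi(z_*)=z_*$, and

$$
\|\Psi_i(z)-\Psi_i(z')\|\le\gamma\frac{\|\xi_i\|}{\|\xi\|}\|z-z'\|.
$$

Summing squares shows that $\Psi$ is a $\gamma$-contraction. Since $\Psi_i$ does not depend on $z_i$, the operator $F_\xi=\mathrm{Id}-\Psi$ consists of the players' gradients in the stated game.

Take $F_0(z)=z-y$ and fix $z\in\mathcal Q^m$. For each $i$ we have $\|(z-y)_{-i}\|^2\ge c_0(m-1)V$. Apply Lemma B.1 to $\xi$, and to each $\xi_{-i}$ with its $m-1$ blocks and the vector $(z-y)_{-i}$. For large $m$, except with probability $(m+1)e^{-\Omega(m)}$, every $i$ satisfies

$$
\gamma^2\|(z-z_*)_{-i}\|^2\ge\gamma^2(1-2\zeta)(1+c_0)(m-1)V\ge(1+\zeta)mV\ge\|\xi\|^2.
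$$

In that case $\Psi(z)=y$, so $F_\xi(z)=F_0(z)$. Lemma B.2 completes the proof. ∎

### B.3 Proof of Theorem 4.3

**Lemma B.3.** *In the setting of Section B.1, suppose that every deployable $z$ satisfies $\|z-y\|^2\ge c_0s^2$, for a constant $c_0>0$. If*

$$
\kappa^2>(1+1/c_0)(5+1/c_0), \tag{18}
$$

*then $1$-strongly monotone, $\kappa$-Lipschitz operators are exponentially hard.*

*Proof.* Choose $\beta>1+1/c_0$ with $\beta^2+4\beta\le\kappa^2$. Let $F_0(z)=\beta(z-y)$, and use this operator when $\xi=0$. Otherwise put $\omega=\xi/\|\xi\|$ and write

$$
z-y=t\omega+z^\perp,\qquad z^\perp\perp\omega,\qquad\rho=\|z^\perp\|.
$$

Define

$$
F_\xi(z)=\beta z^\perp+\min\big\{\beta t,\ 2(t-\|\xi\|)+2\sqrt{\beta-1}\,\rho\big\}\,\omega. \tag{19}
$$

At $z_*$ we have $t=\|\xi\|$ and $\rho=0$, so $F_\xi(z_*)=0$.

*Regularity.* Let $\Delta$ denote the difference of a quantity between two points. A difference of two minima lies between the differences of the corresponding entries. Hence $\Delta F_\xi$ is a convex combination of $\beta\Delta z$ and

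$$
U=\beta\Delta z^\perp+\big(2\Delta t+2\sqrt{\beta-1}\,\Delta\rho\big)\omega.
$$

Since $|\Delta\rho|\le\|\Delta z^\perp\|$,

$$
\langle U,\Delta z\rangle-\|\Delta z\|^2\ge\big(\sqrt{\beta-1}\,\|\Delta z^\perp\|-|\Delta t|\big)^2\ge0.
$$

By Cauchy–Schwarz, $\|U\|^2\le(\beta^2+4\beta)\|\Delta z\|^2\le\kappa^2\|\Delta z\|^2$. The vector $\beta\Delta z$ satisfies the same two bounds, and both are preserved by convex combinations. So $F_\xi$ is $1$-strongly monotone and $\kappa$-Lipschitz.

*Agreement with $F_0$.* Since $\beta-1>1/c_0$, we can choose $\zeta$ so small that

$$
\frac{1+\zeta}{\sqrt{c_0}}+\zeta|\beta-2|\le(1-2\zeta)\sqrt{\beta-1}.
$$

Fix a deployable $z$ and suppose that $\xi$ is typical for $d=z-y$. Then

$$
|t|\le2\zeta\|d\|,\qquad\rho\ge(1-2\zeta)\|d\|,\qquad\|\xi\|\le(1+\zeta)\|d\|/\sqrt{c_0}.
$$

It follows that $2\|\xi\|+(\beta-2)t\le2\sqrt{\beta-1}\,\rho$. The minimum in (19) therefore equals $\beta t$, and $F_\xi(z)=F_0(z)$. Lemmas B.1 and B.2 finish the proof. ∎

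The right side of (18) equals $(3+1/c_0)^2-4$. We now verify (18) in the three settings of Theorem 4.3.

**Any model.** Draw the blocks of $z_*$ independently from a mixture $p$, as in Section B.2. The ratio $c_0=\operatorname{dist}(y_p,\mathcal Q)^2/V_p$ can be taken arbitrarily close to $c$. Since $\kappa\ge3+1/c$, some choice satisfies (18).

**Ensembles.** Draw each block uniformly from $\{e_1,\dots,e_n\}$. Its mean is $\mathbf 1/n$ and $V=1-1/n$. A block $z_i$ of a deployable point has at most $k$ nonzero entries, and they sum to one. Hence

$$
\|z_i-\mathbf 1/n\|^2=\|z_i\|^2-\frac1n\ge\frac1k-\frac1n.
$$

We may take $c_0=(1/k-1/n)/(1-1/n)$, which tends to $1/k$. Since $\kappa\ge k+3$, condition (18) holds for all large $n$.

**Networks.** The predictions form the square matrix $W_2\operatorname{ReLU}(W_1)$ of order $2km$, with the Frobenius norm. Its rank is at most the width, and the same holds for limits of such matrices.

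Split the diagonal into $m$ blocks of length $2k$. Let $z_*$ have a single one at an independent, uniformly random position in each block, and zeros elsewhere. One neuron per block represents $z_*$, so it belongs to the model of width $m$. Here $y=\mathrm{Id}/(2k)$ and $V=1-1/(2k)$. By the Eckart–Young theorem, every matrix $z$ of rank at most $km$ satisfies

$$
\|z-y\|^2\ge\frac{km}{4k^2}=\frac{mV}{4k-2}.
$$

Thus $c_0=1/(4k-2)$, and (18) holds for $\kappa\ge4k+1$. ∎
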